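# IMPLICIT ROBUSTNESS IN DIAGONAL LINEAR NETWORKS: WHEN SGD IS EXACTLY MINIMAX AND LASSO LEARNS NOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diagonal linear network trained from small initialization is usually analyzed as an approximate Lasso solver, and the finite-step corrections of stochastic gradient descent (SGD) are counted as error. We show that these corrections can make SGD exponentially more sample-efficient than Lasso. We study one pass of constant-step SGD with no clipping, penalty, thresholding, or restart, in $k$-sparse regression with $d$ features. The features need only slightly more than four moments, and the noise slightly more than two. For any covariance of bounded condition number, the averaged iterate attains the Gaussian rate $\sigma^2k\log d/n$. For isotropic features it attains $(2+o(1))\sigma^2k\log(d/k)/n$, the exact minimax value for Gaussian data. For Student-$t$ features and fixed $k$, polylogarithmically many samples therefore suffice. On the same data, Lasso, every symmetric convex penalty, and gradient flow on the same network do no better than the zero predictor until $n$ is polynomial in $d$. So does SGD itself once its finite-step correction is deleted. The mechanism is a one-sided exponential inequality that the squared multiplicative update satisfies under a variance bound alone.

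## 1 INTRODUCTION

Explanations of implicit regularization usually name an explicit estimator that training imitates. For the diagonal linear network $\beta=a\odot b$, that estimator is Lasso. Gradient flow from small initialization selects a minimum-$\ell_1$ interpolant (Woodworth et al., 2020), and its running average follows the Lasso path when that path is monotone (Berthier, 2025). Anonymous (2026) extends the comparison to SGD in fixed dimension. There, finite steps add a coordinatewise *logarithmic activation clock* to the Lasso optimality system, and Lasso is recovered, under localization and monotonicity hypotheses, when the clock vanishes.

The statistical question behind this comparison is whether the departure from Lasso helps or hurts. Fixed-dimensional limits cannot answer it, because the difficulty of sparse regression lies in the number of irrelevant features. Lasso must set its penalty above the largest of $d$ spurious sample correlations. With light tails this costs a factor $\sqrt{\log d}$. With polynomial tails it can cost a power of $d$.

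We show that SGD pays only the Gaussian price. Each step multiplies a squared weight by $(1\mp\eta G)^2$, where $G$ is a coordinate of the sample gradient. Deleting the clock replaces this multiplier by $e^{\mp2\eta G}$. The mean of the first multiplier depends on two moments of $G$. The mean of the second is infinite under polynomial tails. The clock is therefore not a small perturbation of the exponential update: it is what keeps irrelevant weights from being activated by outliers.

**Contributions.** We prove three results.

1. **The Gaussian rate under finite moments.** For correlated designs, averaged SGD obeys the Lasso-type bound $\sqrt k\log(1/\alpha)/(\eta t)$ at every time $t\le n$, where $\alpha$ is the initialization scale (Theorem 4.1). Stability is proved rather than assumed, and no incoherence or path monotonicity is needed. With more than eight feature moments and four noise moments, $n\gtrsim k\log d+\operatorname{polylog}d$ samples suffice at bounded signal-to-noise ratio.
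2. **The exact minimax constant.** For isotropic heavy-tailed designs, an explicit step and initialization give squared error $(2+o(1))\sigma^2k\log(d/k)/n$ (Theorem 5.1). No estimator improves on this even for Gaussian data. SGD reaches it in one pass with $O(d)$ memory.
3. **Exponential separation.** Under one fixed feature law, SGD needs $\operatorname{polylog}d$ samples, while symmetric convex regularization, gradient flow, and the clock-free recursion need $d^{\Omega(1)}$, however they are tuned (Theorem 6.1).

**Scope.** The guarantees concern a single pass and hold in probability. The lower bound concerns methods run on the raw features. Explicitly robustified estimators can also handle heavy tails; our finding is that SGD needs no such modification.

## 2 RELATED WORK

**Sparse recovery without a penalty.** Vaškevičius et al. (2019) and Zhao et al. (2022) obtain minimax rates for early-stopped full-batch descent under restricted isometry and sub-Gaussian noise. The sample designs in Section 6 violate restricted isometry even on 1-sparse vectors. Our energy argument descends from the inverse-scale-space estimates of Burger et al. (2007) and the averaged-path comparisons of Berthier (2025) and Anonymous (2026).

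**Benefits of stochasticity.** In diagonal networks, noise is known to shrink the effective initialization (Pesme et al., 2021; Even et al., 2023). Injected label noise induces sparsity or a weighted Lasso (HaoChen et al., 2021; Pillaud-Vivien et al., 2022). These results explain how noise brings training closer to $\ell_1$ regularization, whereas ours shows SGD succeeding where $\ell_1$ regularization fails. García Malaxechebarría et al. (2026) derive a proportional-dimension limit for streaming SGD. Amir et al. (2021) separate SGD from gradient descent on constructed convex losses.

**Heavy tails and streaming.** Lecué & Mendelson (2017) show that basis pursuit can need polynomially many samples when features have few moments. Section 6 builds on their spiky-column idea. Known remedies include truncating the data (Fan et al., 2021) and median-of-means procedures (Lugosi & Mendelson, 2019). Streaming sparse methods use thresholding or restarts, and control the sup-norm of the gradient noise (Agarwal et al., 2012; Steinhardt et al., 2014; Juditsky et al., 2023). Under our assumptions that norm can be polynomial in $d$. For Gaussian designs, the minimax constant $2$ is due to Su & Candès (2016); see also Guo et al. (2024). We know of no earlier estimator shown to attain it with a fixed number of feature and noise moments.

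**Products in place of exponentials.** Obtaining exponential bounds from a polynomial multiplier is the idea behind Catoni's (2012) mean estimator and its sequential form (Wang & Ramdas, 2023). It also underlies the Prod algorithm (Cesa-Bianchi et al., 2007). We observe that unmodified factor SGD contains this device, and we control the feedback between the weights and the residual.

## 3 SETUP AND THE ONE-SIDED CLOCK INEQUALITY

**Data.** The observations $(x_t,y_t)$, $0\le t<n$, are independent copies of $(x,y)$, with
$$y=x^\top\beta^*+\varepsilon,\qquad H=\mathbb E\,xx^\top,\qquad S=\operatorname{supp}\beta^*,\qquad |S|\le k.$$
Here $n,d\ge2$ and $1\le k\le d$. Write $\|v\|_H^2=v^\top Hv$, and let $B>0$ satisfy $B\ge\max\{\|\beta^*\|_2,\sigma\}$, with $\sigma$ as below.

**Assumption M.** There are $p>2$, $\kappa\ge1$, and $0<\mu\le1$ such that $\mu I\preceq H\preceq I$,
$$\big(\mathbb E|v^\top x|^{2p}\big)^{1/p}\le\kappa\|v\|_H^2\quad\text{for all }v, \tag{3.1}$$
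$$\mathbb E[\varepsilon\mid x]=0,\qquad \mathbb E[\varepsilon^2\mid x]\le\sigma^2,\qquad \mathbb E[|\varepsilon|^p\mid x]^{2/p}\le\kappa\sigma^2. \tag{3.2}$$

The features may be dependent and skewed. Throughout, $c$ and $C$ denote positive constants that depend only on $p,\kappa,\mu$.

**Algorithm.** Start from $a_0=2\sqrt\alpha\,\mathbf 1$ and $b_0=0$. With $\beta_t=a_t\odot b_t$ and $G_t=x_t(x_t^\top\beta_t-y_t)$, SGD on the square loss is
$$a_{t+1}=a_t-\eta\,b_t\odot G_t,\qquad b_{t+1}=b_t-\eta\,a_t\odot G_t. \tag{3.3}$$
As in Even et al. (2023) and Anonymous (2026), the channels $q_t^\pm=((a_t\pm b_t)/2)^{\odot2}$ satisfy
$$\beta_t=q_t^+-q_t^-,\qquad q_{0,j}^\pm=\alpha,\qquad q_{t+1,j}^\pm=q_{t,j}^\pm(1\mp\eta G_{t,j})^2. \tag{3.4}$$
For $|\eta G|<1$, the logarithm of the multiplier is $\mp2\eta G-2R(\pm\eta G)$, where $R(z)=-\log(1-z)-z$. The accumulated $R$ terms form the activation clock. We do not assume $|\eta G|<1$. In the setting of Section 6, that inequality typically fails for some coordinate at every step.

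Let $\mathbb E_t$ denote expectation given the first $t$ observations, and put
$$\Delta_t=\beta_t-\beta^*,\quad r_t=\|\Delta_t\|_H,\quad g_t=\mathbb E_tG_t=H\Delta_t,\quad h_t=\eta(\sigma+\kappa r_t).$$
Assumption M and Hölder's inequality give
$$\mathbb E_t(\eta G_{t,j})^2\le h_t^2,\qquad \big(\mathbb E_t|\eta v^\top G_t|^p\big)^{1/p}\le\kappa h_t\|v\|_2,\qquad \|g_t\|_2\le r_t. \tag{3.5}$$
Define the from-start average, the integrated error, and the variance clock by
$$\bar\beta_t=\frac1t\sum_{s<t}\beta_s,\qquad e_t=\eta\sum_{s<t}\Delta_s=\eta t(\bar\beta_t-\beta^*),\qquad A_t=\sum_{s<t}h_s^2.$$
Both $e_{t+1}$ and $A_{t+1}$ are known at time $t$.

**Proposition 3.1 (One-sided clock inequality).** *Define $N^\pm_{t,j}\in[-\infty,\infty)$ by*
$$\boxed{\log(q_{t,j}^\pm/\alpha)=\mp2(He_t)_j+N_{t,j}^\pm.} \tag{3.6}$$
*Then $\exp(N_{t,j}^\pm-A_t)$ is a nonnegative supermartingale started at one. Consequently, for every $u>0$,*
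$$\mathbb P\big\{N_{t,j}^\pm>A_t+u\text{ for some }t,j,\pm\big\}\le2de^{-u}. \tag{3.7}$$

*Proof.* By (3.5),
$$\mathbb E_t(1\mp\eta G_{t,j})^2\le1\mp2\eta g_{t,j}+h_t^2\le\exp(\mp2\eta g_{t,j}+h_t^2).$$
This is the supermartingale property. Ville's maximal inequality and a union bound give (3.7). □

**Why one side is enough.** An outlier can make a weight extremely small, so $N^\pm$ has no comparable lower bound. That is harmless for an irrelevant feature. We need lower bounds only for the $k$ channels that carry the signal, and a polynomial tail bound suffices for those. The dimension therefore enters through the exponential estimate (3.7).

## 4 CORRELATED HEAVY-TAILED DESIGNS: A WHOLE-PATH BOUND

**Theorem 4.1 (Gaussian rate along the path).** *Under Assumption M, put $L=\log(B/\alpha)$ and suppose*
$$L\ge16\log(dn),\qquad \eta^2\sigma^2n\le L/64,\qquad \eta B\sqrt k\le c. \tag{4.1}$$
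*With probability at least $1-CkL(\eta B)^{p-2}-1/d$, simultaneously for $1\le t\le n$,*
$$\|\bar\beta_t-\beta^*\|_H\le5\sqrt{\frac k\mu}\;\frac L{\eta t}. \tag{4.2}$$

Up to a constant, (4.2) is the usual bound for Lasso at penalty $L/(\eta t)$ under light tails. The dimension enters the heavy-tail failure term only through $L$.

**Corollary 4.2 (Sample complexity).** *Fix $0<\delta<1$ and $L\ge16\log(dn)$. For a sufficiently small $c'=c'(p,\kappa,\mu)$, set*
$$n_0=L\big\{k+(kL/\delta)^{2/(p-2)}\big\},\qquad \eta=\min\Big\{\frac1{8\sigma}\sqrt{\frac Ln},\ \frac{c'}B\sqrt{\frac L{n_0}}\Big\}.$$
*With probability at least $1-\delta-1/d$,*
$$\|\bar\beta_n-\beta^*\|_H^2\le\frac{kL}n\Big(\frac{1600\,\sigma^2}\mu+CB^2\,\frac{n_0}n\Big). \tag{4.3}$$
*If $p>4$, then $n_0\le2kL+L(L/\delta)^{2/(p-4)}$.*

For $n\le d$ one may take $L=32\log d$. The rate is then $\sigma^2k\log d/n$ as soon as $n\ge n_0B^2/\sigma^2$. The proofs are in Appendices A and B.

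## 5 ISOTROPIC DESIGNS: THE EXACT MINIMAX CONSTANT

For isotropic features, heavy tails cost nothing even in the leading constant. Put
$$\ell=\log(d/k),\qquad \lambda=\sigma\sqrt{2\ell/n}.$$
Take $n$ even, and average the second half of the run:
$$\widetilde\beta_n=\frac2n\sum_{n/2\le t<n}\beta_t.$$
Discarding the first half removes the extra logarithmic travel time of large coefficients.

**Theorem 5.1 (Exact constant).** *Fix $p$, $\kappa$, the ratio $B/\sigma\ge1$, and $0<\delta\le1/4$. Suppose that*
$$k/d\to0,\qquad k\ell/n\to0,\qquad k\ell\,(\ell/n)^{(p-2)/2}\to0. \tag{5.1}$$
*Run (3.3) with*
$$\eta=\frac1\sigma\sqrt{\frac\ell{2n}},\qquad \alpha=\lambda\,(k/d)^{3/2+\delta}. \tag{5.2}$$
*Then, uniformly over laws satisfying Assumption M with $H=I$, and over $k$-sparse $\beta^*$ with $\|\beta^*\|_2\le B$,*
$$\mathbb P\Big\{\|\widetilde\beta_n-\beta^*\|_2^2>(1+3\delta)^2\,\frac{2\sigma^2k\log(d/k)}n\Big\}\longrightarrow0. \tag{5.3}$$

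For $p>4$, the third condition in (5.1) follows from the second whenever $n\ge\ell^{(p-2)/(p-4)}$. Letting $\delta\downarrow0$ slowly gives the constant $2+o(1)$.

The matching lower bound is that of Su & Candès (2016). We include a short proof to confirm that it holds on our bounded parameter set.

**Proposition 5.2 (Gaussian lower bound).** *Let $x\sim N(0,I)$ and $\varepsilon\sim N(0,\sigma^2)$ be independent. Suppose $k/d\to0$ and $k\ell/n\to0$. For every $0<\delta<1$,*
$$\inf_{\widehat\beta}\ \sup_{\|\beta^*\|_0\le k,\ \|\beta^*\|_2\le\sigma}\mathbb P\big\{\|\widehat\beta-\beta^*\|_2^2\ge(1-\delta)^4k\lambda^2\big\}\longrightarrow1.$$

**Where the constant comes from.** In a two-dimensional diffusion example, Anonymous (2026, Proposition A.2) finds an effective penalty equal to an initialization term plus a clock term. The same decomposition appears here. At $\delta=0$, the choice (5.2) gives
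$$\frac{\log(\lambda/\alpha)}{2\eta n}+\frac{\eta\sigma^2}2=\frac34\lambda+\frac14\lambda.$$
The two terms add up to the optimal Gaussian threshold. Both results are proved in Appendix C.

## 6 WITHOUT THE CLOCK: EXPONENTIAL SEPARATION

Let $X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$ collect the sample. Call $\Omega:\mathbb R^d\to\mathbb R$ a *symmetric convex penalty* if it is convex, invariant under permutations and sign changes, and uniquely minimized at zero. Consider three families of estimators.

**(a) Explicit regularization.** Any minimizer of $\|\mathbf y-X\beta\|_2^2+\Omega(\beta)$, or of $\Omega$ subject to $X\beta=\mathbf y$, for any symmetric convex penalty. This includes Lasso, SLOPE, ridge, and elastic net at every positive penalty level, as well as basis pursuit.

**(b) Gradient flow.** Any point, limit, or time average of the predictor under gradient flow on the network's empirical loss, started at $(2\sqrt\alpha\,\mathbf 1,0)$ for any $\alpha>0$.

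**(c) Clock-free SGD.** Any iterate, or uniform average of consecutive iterates, of the predictor $q_t^+-q_t^-$ under the one-pass recursion
$$q_{t+1,j}^\pm=q_{t,j}^\pm\exp(\mp2\eta_tG_{t,j}),\qquad q_{0,j}^\pm=\alpha, \tag{6.1}$$
for any $\alpha>0$ and any step sizes. This is the unnormalized exponentiated-gradient method of Kivinen & Warmuth (1997). It is (3.4) with $R$ deleted.

**Theorem 6.1 (Failure of the clock-free methods).** *Let the coordinates of $x$ be independent copies of a fixed symmetric variable of variance one, with $\mathbb P(|x_1|\ge u)\ge c_0u^{-\nu}$ for all $u\ge1$ and some $c_0>0$. Suppose $\|\beta^*\|_2=1$, $\mathbb E\varepsilon^2\le1$, $d\to\infty$, and*
$$n^2\sqrt k=o\big((d/\log d)^{1/\nu}\big). \tag{6.2}$$
*Then*
$$\inf_{\widehat\beta\ \text{in (a), (b), (c)}}\|\widehat\beta-\beta^*\|_2\ge1-o_{\mathbb P}(1).$$
*For (a) and (b), the factor $n^2$ in (6.2) can be replaced by $n$.*

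The infimum is taken after seeing both the data and $\beta^*$, so no tuning rule helps. The zero predictor has error one.

**Corollary 6.2 (Student features).** *Let the features be independent standardized Student-$t$ variables with $\nu>4$ degrees of freedom, and let the noise be independent $N(0,1)$. Fix $k$, let $\|\beta^*\|_2=1$, and choose $2<p<\nu/2$ and $a>p/(p-2)$. For even $n$ with*
$$(\log d)^a\le n\le d^{1/(3\nu)},$$
*SGD satisfies (5.3), so its error tends to zero in probability. Every estimator in (a), (b), and (c) has error at least $1-o_{\mathbb P}(1)$.*

The proofs are in Appendix D.

## 7 DISCUSSION AND LIMITATIONS

In fixed dimension the activation clock looks like a bias that separates SGD from Lasso. In high dimension it gives SGD a guarantee that Lasso lacks. The comparison with (6.1) isolates the cause, since the two recursions share their data order, initialization, and first-order dynamics. Replacing SGD by its mirror-descent approximation can therefore change the sample complexity exponentially.

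Several limits remain. The failure probability is polynomial in the step size, and the endpoint $p=2$ is not covered. The tuning uses $\sigma$, $B$, and an upper bound on the sparsity. The exact constant is proved only for $H=I$ and bounded signal-to-noise ratio. Theorem 6.1 does not cover feature truncation or empirical column normalization. Nor does it cover full-batch descent with finite steps, which has a clock of its own.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. Appendices A–D contain the proofs. They use only standard martingale and moment inequalities.

## AI USE STATEMENT

The results, proofs, and text were produced by an AI system and have not been independently refereed.

## A LOCALIZATION UNDER FINITE MOMENTS

### A.1 Conventions and the signal channels

Changing the sign of a feature exchanges its two channels, so we may assume $\beta_j^*>0$ on $S$. Put
$$\gamma=\eta B,\qquad \Gamma=\sqrt{k/\mu},\qquad \vartheta_t=q_t^++q_t^-,\qquad Q_t=\|\vartheta_t\|_1,\qquad \bar Q=100\,\Gamma B.$$
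Within a single step we often drop the index $t$ and write $z_j=\eta G_{t,j}$. By (3.4),
$$\beta_{t+1,j}-\beta_{t,j}=-2\vartheta_jz_j+\beta_jz_j^2,\qquad \vartheta_{t+1,j}-\vartheta_{t,j}=-2\beta_jz_j+\vartheta_jz_j^2. \tag{A.1}$$

For $j\in S$, define
$$\xi_{t,j}=2\log(1-z_j)\mathbf 1\{|z_j|\le\tfrac12\}+2\eta g_{t,j},$$
$$D_{t,j}=\sum_{s<t}\mathbb E_s\xi_{s,j},\qquad M_{t,j}=\sum_{s<t}(\xi_{s,j}-\mathbb E_s\xi_{s,j}).$$
If $|\eta G_{s,j}|\le1/2$ for all $s<t$, then $N_{t,j}^+=M_{t,j}+D_{t,j}$. Moreover,
$$\mathbb E_t\xi_{t,j}=\mathbb E_t\big[2z_j\mathbf 1\{|z_j|>\tfrac12\}-2R(z_j)\mathbf 1\{|z_j|\le\tfrac12\}\big].$$
For $|z|\le1/2$ we have $0\le R(z)\le z^2$, $4\log^2(1-z)\le8z^2$, and $|2R(z)-z^2|\le2|z|^3$. With $p'=\min\{p,3\}$, it follows from (3.5) that
$$|\mathbb E_t\xi_{t,j}|\le4h_t^2,\qquad \operatorname{Var}_t\xi_{t,j}\le8h_t^2,\qquad |\xi_{t,j}-\mathbb E_t\xi_{t,j}|\le3, \tag{A.2}$$
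$$-h_t^2-Ch_t^{p'}\le\mathbb E_t\xi_{t,j}\le Ch_t^{p'}. \tag{A.3}$$

### A.2 Stopping times

Fix a clock budget $\bar A>0$ and a number
$$\Lambda\ge\max\big\{1,\ 8\bar A,\ \log(B/(\sqrt k\,\alpha))\big\}.$$
Let $O_t=\sum_j\big((q_{t,j}^+q_{t,j}^-)^{1/2}-\alpha\big)_+$ measure the excess overlap of the channels. Let $\tau_b$ be the first $t\le n$ at which
$$r_t>3B,\quad\text{or}\quad O_t>B,\quad\text{or}\quad t\ge1\text{ and }\max_{j\in S}|\eta G_{t-1,j}|>\tfrac12,$$
with $\tau_b=\infty$ if there is no such time. Set
$$\tau=n\wedge\tau_b\wedge\inf\{t:Q_t>\bar Q\}\wedge\inf\{t:A_{t+1}>\bar A\}. \tag{A.4}$$
This is a stopping time, and $A_\tau\le\bar A$.

We use Freedman's (1975) inequality in the following form. A martingale started at zero, with increments bounded by $b$ and predictable variation at most $v$, exceeds $u$ in absolute value with probability at most $2\exp\{-u^2/(2v+2ub/3)\}$. In particular:

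**(F)** If the increments are bounded by $3m$ and have conditional variances at most $8m^2h_t^2$, the martingale stays within $\Lambda m$ through time $\tau$ with probability at least $1-2e^{-\Lambda/4}$.

By (A.2) and Minkowski's inequality, (F) applies to $\sum_{s<t}\langle v_s,M_{s+1}-M_s\rangle$ whenever $v_s\in\mathbb R^S$ is known at time $s$ and $\|v_s\|_1\le m$.

**Lemma A.1 (Localization and dissipation).** *Suppose $d\alpha\le\sqrt kB$ and $\gamma\sqrt k\le c$. With probability at least $1-Ck\bar A\gamma^{p-2}-4e^{-\Lambda/4}$,*
$$\tau<\tau_b\qquad\text{and}\qquad \eta^2\sum_{t\le\tau}r_t^2\le C\gamma\sqrt k\,\Lambda. \tag{A.5}$$

*Proof.* For $t<\tau$ we have $h_t\le4\kappa\gamma$. Hence
$$\sum_{t<\tau}h_t^p\le C\bar A\gamma^{p-2}. \tag{A.6}$$
Steps 1–3 bound the three ways in which $\tau=\tau_b$ can occur.

*Step 1: large steps on the support.* By (3.5) and Markov's inequality, step $t$ has $\max_{j\in S}|z_j|>1/2$ with conditional probability at most $k(2\kappa h_t)^p$. By (A.6), this happens for some $t<\tau$ with probability at most $Ck\bar A\gamma^{p-2}$.

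*Step 2: overlap.* One step multiplies $(q_j^+q_j^-)^{1/2}$ by $|1-z_j^2|\le1+|z_j|^p$. Since $O_t+d\alpha=\sum_j\max\{\alpha,(q_j^+q_j^-)^{1/2}\}$, for $t<\tau$ we get
$$\mathbb E_tO_{t+1}\le O_t+(O_t+d\alpha)(\kappa h_t)^p\le O_t+C\sqrt kB\,h_t^p.$$
Thus $\mathbb P(O_\tau>B)\le C\sqrt k\,\bar A\gamma^{p-2}$. Also $\vartheta_j=|\beta_j|+2\min\{q_j^+,q_j^-\}$, so
$$\|\vartheta_t\|_2\le\|\beta_t\|_2+2\sqrt d\,\alpha+2O_t\le CB\qquad(t<\tau). \tag{A.7}$$

*Step 3: the excess risk.* The function
$$\Phi(\Delta)=\min\big\{1,(\|\Delta\|_H/B-2)_+^p\big\}$$
is $(p/B)$-Lipschitz in $\|\cdot\|_2$. We claim that
$$\mathbb E_t\Phi(\Delta_{t+1})\le\Phi(\Delta_t)+C\sqrt k\,h_t^p\qquad(t<\tau). \tag{A.8}$$

Split the increment (A.1) as $U+U'$, where
$$U_j=-2\vartheta_jz_j+\beta_jz_j^2\mathbf 1\{|z_j|\le1\},\qquad U_j'=\beta_jz_j^2\mathbf 1\{|z_j|>1\}.$$
Then $\mathbb E_t\|U'\|_1\le\bar Q(\kappa h)^p$, so $U'$ contributes at most $C\sqrt k\,h^p$ to (A.8). Since $|U_j|\le3\vartheta_j|z_j|$, Minkowski's inequality and (A.7) give
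$$(\mathbb E_t\|U\|_2^p)^{1/p}\le CBh. \tag{A.9}$$
If $r\le2B$, then $\Phi(\Delta+U)\le(\|U\|_2/B)^p$, and (A.8) follows.

Now suppose $2B<r\le3B$. Put $u=r/B-2$ and $\zeta=(\|\Delta+U\|_H-r)/B$. Write $\zeta=\zeta_1+\zeta_2$, with
$$\zeta_1=-\frac{2\eta\langle\vartheta\odot g,G\rangle}{Br}.$$
We have the elementary bounds
$$0\le\|\Delta+U\|_H-r-\frac{\langle g,U\rangle}r\le\min\Big\{\frac{\|U\|_2^2}{2r},\,2\|U\|_2\Big\},\qquad \sum_j|g_j\beta_j|\le CB^2.$$
Together with (A.9) and $z^2\mathbf 1\{|z|\le1\}\le|z|$, they give
$$\mathbb E_t|\zeta_2|\le Ch^2,\qquad \mathbb E_t|\zeta_2|^p\le Ch^p.$$

Let $\pi=\eta B^{-2}\sum_j\vartheta_jg_j^2$. Using (3.5), $\|\vartheta\|_\infty\le CB$, and $\eta r\le h\le4\kappa\eta B$, we obtain
$$\mathbb E_t\zeta_1\le-\tfrac23\pi,\qquad (\mathbb E_t|\zeta_1|^p)^{2/p}\le Ch\pi,\qquad \pi\le Ch.$$
For a lower bound on $\pi$, note that $\langle\beta,g\rangle=r^2+\langle\beta^*,g\rangle\ge2B^2$. Cauchy–Schwarz gives $\sum_j\vartheta_jg_j^2\ge4B^4/\bar Q$, and therefore
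$$h^2\le C\gamma\sqrt k\,\pi.$$

Next use the pointwise inequalities
$$|u+\zeta|^p\le u^p+pu^{p-1}\zeta+C(u^{p-2}\zeta^2+|\zeta|^p),\qquad u^{p-2}\zeta_2^2\le u^{p-1}|\zeta_2|+|\zeta_2|^p.$$
For $\gamma\sqrt k$ small enough, they yield
$$\begin{aligned}\mathbb E_t\Phi(\Delta+U)-\Phi(\Delta)&\le u^{p-1}\big(-\tfrac{2p}3\pi+Ch^2\big)+Cu^{p-2}h\pi+Ch^p\\&\le\pi u^{p-2}(Ch-u)+Ch^p.\end{aligned}$$
The first term on the last line is positive only when $u<Ch$, and is then at most $Ch^p$. This proves (A.8). Since $\Phi(\Delta_0)=0$,
$$\mathbb P(r_\tau>3B)\le\mathbb E\Phi(\Delta_\tau)\le C\sqrt k\,\bar A\gamma^{p-2}.$$

*Step 4: dissipation.* For $t<\tau$, let $Y_t=\min\{Q_{t+1}-Q_t,\bar Q\}$. Then $|Y_t|\le\bar Q$, and (A.1) gives
$$\mathbb E_tY_t\le-2\eta r_t^2-2\eta\langle\beta^*,g_t\rangle+\bar Qh_t^2.$$
Put $W^2=\sum_j\vartheta_jz_j^2/\bar Q$, with $W\ge0$. By Cauchy–Schwarz,
$$|Y_t|\le\bar Q\min\{1,2W+W^2\}\le(1+\sqrt2)\bar QW.$$
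Hence $\mathbb E_tY_t^2\le8\bar Q^2h_t^2$.

Apply (F) to the centered sums of $Y_t$, with $m=\bar Q$, and to $\langle\beta^*,M_t\rangle$, with $m=\sqrt kB$. Work on both events. For $t<\tau$, no truncation occurs in $Y_0,\dots,Y_{t-1}$. Summing these increments and using (3.6) gives
$$2\eta\sum_{s<t}r_s^2\le Q_0+\bar Q(\bar A+\Lambda)+\sum_{j\in S}\Big(\beta_j^*\log\frac{q_{t,j}^+}\alpha-q_{t,j}^+\Big)-\langle\beta^*,M_t+D_t\rangle.$$
The $j$th summand is at most $\beta_j^*\log(\beta_j^*/\alpha)\le\beta_j^*(\Lambda+\sqrt k\beta_j^*/B)$. The last term is at most $\sqrt kB(\Lambda+4\bar A)$. The right side is therefore at most $C\sqrt kB\Lambda$.

Take $t=\tau-1$ if $\tau\ge1$. On $\{\tau<\tau_b\}$, the at most two remaining terms add at most $18\gamma^2$ to the sum in (A.5). □

## B PROOFS FOR CORRELATED DESIGNS

*Proof of Theorem 4.1.* Take $\bar A=L/8$, $\Lambda=L$, and $m=6\Gamma^2L$. We work on the intersection of four events:

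- the event of Lemma A.1;
- the complement of the event in (3.7), with $u=L/8$;
- $|M_{t,j}|\le L$ for all $j\in S$ and $t\le\tau$;
- the conclusion of (F) for $v_s=e_{s+1,S}\mathbf 1\{\|e_{s+1}\|_H\le6\Gamma L\}$.

The last choice is allowed because $\|v_S\|_1\le\Gamma\|v\|_H$ for every $v$. The total failure probability is at most
$$CkL\gamma^{p-2}+2de^{-L/8}+(2k+6)e^{-L/4}\le CkL\gamma^{p-2}+1/d.$$
On this intersection, $\tau<\tau_b$ and $N^\pm_{t,j}\le L/4$ for all $t\le\tau$.

*Step 1: approximate complementarity.* Put $\iota=Be^{-L/4}/2$. For $q\ge0$ we have $-q\{L/4+\log(q/B)\}\le\iota$. Hence (3.6) gives, for every channel and $t\le\tau$,
$$\pm2(He_t)_j\,q_{t,j}^\pm\le-\tfrac L2q_{t,j}^\pm+\iota. \tag{B.1}$$
This is trivial when the channel equals zero. For $j\notin S$, adding the two channels gives $2(He_t)_j\Delta_{t,j}\le2\iota$.

For $j\in S$, let $b_j=\max\{\beta_j^*,\alpha\}$ and $L_j=\log(b_j/\alpha)\in[0,L]$. For all $q>0$,
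$$-(q-\beta_j^*)\log(q/b_j)\le\alpha\le\iota.$$
Indeed, the left side is positive only if $\beta_j^*<q<\alpha$, and is then at most $q\log(\alpha/q)$. By (3.6),
$$2(He_t)_j(q_{t,j}^+-\beta_j^*)\le(N_{t,j}^+-L_j)(\Delta_{t,j}+q_{t,j}^-)+\iota.$$
Add (B.1) for the negative channel. Its term $-\frac L2q_{t,j}^-$ absorbs $(N_{t,j}^+-L_j)q_{t,j}^-\le\frac L4q_{t,j}^-$. Summing over all coordinates,
$$2\langle He_t,\Delta_t\rangle\le\sum_{j\in S}(N_{t,j}^+-L_j)\Delta_{t,j}+2d\iota. \tag{B.2}$$

*Step 2: energy.* We have
$$\|e_{s+1}\|_H^2-\|e_s\|_H^2=2\eta\langle He_s,\Delta_s\rangle+\eta^2r_s^2.$$
Also $2\eta nd\iota\le1$ and $\eta^2\sum_{s<t}r_s^2\le A_t\le L/8$. Insert (B.2) and sum by parts. For $t\le\tau$,
$$\|e_t\|_H^2\le\sum_{j\in S}\Big\{(N_{t,j}^+-L_j)e_{t,j}-\sum_{s<t}e_{s+1,j}(N_{s+1,j}^+-N_{s,j}^+)\Big\}+1+\frac L8. \tag{B.3}$$

Suppose that $\|e_s\|_H\le6\Gamma L$ for all $s\le t$, so that $\|e_{s,S}\|_1\le m$. Substitute $N^+=M+D$ in (B.3). The $L_j$ term, the terminal $M$ term, and the martingale sum are each at most $Lm$. By (A.2), the two $D$ terms total at most $8\bar Am=Lm$. Thus
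$$\|e_t\|_H^2\le24\Gamma^2L^2+1+L/8\le25\Gamma^2L^2.$$
If $t<\tau$, then $\|e_{t+1}\|_H\le5\Gamma L+3\gamma\le6\Gamma L$. By induction,
$$\|e_t\|_H\le5\Gamma L\qquad(t\le\tau). \tag{B.4}$$

*Step 3: the process is not stopped.* By (A.5) and (4.1), with $c$ small,
$$A_{\tau+1}\le2\eta^2\sigma^2(n+1)+C\gamma\sqrt k\,L\le L/8.$$
Summing (B.1) over all channels and using $\|\beta_\tau\|_H\le4B$ gives
$$Q_\tau\le\frac4L\|e_\tau\|_H\|\beta_\tau\|_H+\frac{4d\iota}L\le81\,\Gamma B<\bar Q.$$
Since also $\tau<\tau_b$, definition (A.4) forces $\tau=n$. Dividing (B.4) by $\eta t$ proves (4.2). □

*Proof of Corollary 4.2.* The choice of $\eta$ gives $\gamma\sqrt k\le c'$ and $kL\gamma^{p-2}\le(c')^{p-2}\delta$. Theorem 4.1 therefore applies with the stated probability. Squaring (4.2) at $t=n$ gives (4.3). For $p>4$, Young's inequality gives $(kL/\delta)^{2/(p-2)}\le k+(L/\delta)^{2/(p-4)}$. □

## C PROOFS FOR THE EXACT CONSTANT

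The tuning (5.2) satisfies $\eta n\lambda=\ell$ and $\eta^2\sigma^2n=\ell/2$.

### C.1 A deterministic scalar lemma

**Lemma C.1.** *Let $b,\omega\ge0$ and $\ell\ge2\log(4/\delta)$. Suppose a positive sequence has $q_0=\alpha$ and $1/4\le q_{t+1}/q_t\le4$. Suppose also that, for all $0\le s\le t\le n$,*
$$2\eta\sum_{s\le i<t}\Big(b-\frac\lambda4-q_i\Big)-\omega\ \le\ \log\frac{q_t}{q_s}\ \le\ 2\eta\sum_{s\le i<t}(b-q_i)+\omega. \tag{C.1}$$
*Then its average $\widetilde q$ over $n/2\le t<n$ obeys*
$$|\widetilde q-b|\le\lambda\{1+2\delta+(3\omega+3)/\ell\}.$$

*Proof.* Put $m=n/2$ and $\bar b=\max\{b,\lambda\}$, so that $2\eta m=\ell/\lambda$. A run of indices on which $q_i>\bar b$ begins at a value at most $4\bar b$. The upper inequality in (C.1) then gives
$$q_t\le4\bar be^\omega\qquad(t\le n). \tag{C.2}$$

*Upper bound on $\widetilde q$.* If $q_t\le\bar b$ on $[m,n)$, then $\widetilde q-b\le\lambda$. Otherwise let $t$ be the last index in that range with $q_t>\bar b$. By (C.1) and (C.2),
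$$2\eta\sum_{m\le i\le t}(q_i-b)\le\omega+\log(q_m/q_{t+1})\le2\omega+\log16.$$
Every later term has $q_i-b\le\lambda$. Hence $\widetilde q-b\le\lambda+\lambda(2\omega+3)/\ell$.

*Lower bound on $\widetilde q$.* If $b\le\lambda$, then $b-\widetilde q\le\lambda$. For $b>\lambda$, we claim that
$$\log(b/q_m)\le(3/4+2\delta)\ell+\omega. \tag{C.3}$$
If $q_i\le\delta b$ for every $i<m$, the lower inequality in (C.1) gives
$$\log\frac b{q_m}\le\log\frac b\lambda+\Big(\frac32+\delta\Big)\ell-(1-\delta)\ell\,\frac b\lambda+\frac\ell4+\omega.$$
The right side decreases in $b/\lambda\ge1$, which proves (C.3) in this case.

Otherwise let $s-1<m$ be the last index before $m$ with $q_{s-1}>\delta b$. Then $q_s\ge\delta b/4$, and the summands in the lower inequality are nonnegative on $[s,m)$. So $q_m\ge\delta be^{-\omega}/4$, and (C.3) holds again.

Finally, apply (C.1) on $[m,n]$, together with (C.2) and (C.3):
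$$\frac\ell\lambda\Big(b-\frac\lambda4-\widetilde q\Big)\le\omega+\log\frac{q_n}{q_m}\le\Big(\frac34+2\delta\Big)\ell+3\omega+\log4.$$
Rearranging completes the proof. □

### C.2 The upper bound

*Proof of Theorem 5.1.* Every estimate below is uniform over the stated class. Take
$$\bar A=(1+\delta)\ell/2,\qquad \Lambda=8\ell+\log\big(B/(\sqrt k\lambda)\big).$$
Put $u=\sqrt k\lambda/\sigma$, which tends to zero. Then $\gamma\sqrt k=O(u)$ and $\gamma\sqrt k\,\Lambda=O(u\ell+u\log(1/u))=o(\ell)$. Eventually $d\alpha\le k\lambda\le\sqrt kB$, and (5.1) gives $k\bar A\gamma^{p-2}\to0$.

By Lemma A.1, with probability tending to one, $\tau<\tau_b$ and $\eta^2\sum_{t\le\tau}r_t^2=o(\ell)$. On this event, the triangle inequality in $\ell_2$ gives
$$A_t-A_s\le\frac{\ell(t-s)}{2n}+o(\ell)\qquad(s\le t\le\tau+1). \tag{C.4}$$
In particular, $A_{\tau+1}\le\bar A$ eventually.

*Step 1: irrelevant and wrong-sign channels.* Define
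$$Z_t=\sum_{j\notin S}\vartheta_{t,j}+\sum_{j\in S}q_{t,j}^-,\qquad w_{t,j}=\begin{cases}\beta_{t,j},&j\notin S,\\-q_{t,j}^-,&j\in S.\end{cases}$$
Because $H=I$, we have $g_j=\beta_j-\beta_j^*$. For $t<\tau$ and $j\in S$, all earlier steps have $|z_j|\le1/2$, so $q_j^+q_j^-\le\alpha^2$. Equations (3.4) and (A.1) then give
$$\mathbb E_tZ_{t+1}\le(1+h_t^2)Z_t-2\eta\|w_t\|_2^2+2\eta k\alpha^2.$$
Multiply by $e^{-A_{t+1}}$ and sum up to $\tau$. For large $\ell$,
$$\mathbb E\Big[Z_\tau+2\eta\sum_{t<\tau}\|w_t\|_2^2\Big]\le e^{\bar A}(2d\alpha+2\eta nk\alpha^2)\le3k\lambda e^{-\delta\ell/2}.$$
With probability tending to one, the bracketed quantity is at most $k\lambda$. In that case
$$Q_\tau\le\sqrt k\|\beta_\tau\|_2+2Z_\tau\le6\sqrt kB<\bar Q,$$
so $\tau=n$. Let $\widetilde w$ be the second-half average of $w_t$. Cauchy–Schwarz gives
$$\|\widetilde w\|_2^2\le\frac{k\lambda^2}\ell,\qquad \sum_{j\in S}\Big(2\eta\sum_{t<n}q_{t,j}^-\Big)^2\le2k\ell. \tag{C.5}$$

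*Step 2: signal channels.* For $j\in S$, identity (3.6) reads
$$\log\frac{q_{t,j}^+}{q_{s,j}^+}=2\eta\sum_{s\le i<t}(\beta_j^*-q_{i,j}^++q_{i,j}^-)+(M_{t,j}-M_{s,j})+(D_{t,j}-D_{s,j}).$$
Since $\gamma\to0$, we have $\sum_{t<n}h_t^{p'}=o(\ell)$. By (A.3) and (C.4),
$$-2\eta(t-s)\lambda/4-o(\ell)\le D_{t,j}-D_{s,j}\le o(\ell).$$
Thus $q_{t,j}^+$ satisfies the hypotheses of Lemma C.1 with $b=\beta_j^*$ and
$$\omega_j=2\max_{t\le\tau}|M_{t,j}|+2\eta\sum_{t<n}q_{t,j}^-+o(\ell).$$
Doob's inequality and (A.2) give $\mathbb E\sum_{j\in S}\max_{t\le\tau}M_{t,j}^2\le32k\bar A$. With (C.5), this yields $\|\omega\|_2=o_{\mathbb P}(\sqrt k\,\ell)$. Lemma C.1 and (C.5) now give
$$\|\widetilde\beta_n-\beta^*\|_2\le\sqrt k\,\lambda\,\{1+2\delta+o_{\mathbb P}(1)\},$$
which proves (5.3). □

### C.3 The lower bound

*Proof of Proposition 5.2.* Form $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Independently in each block, give one uniformly chosen coordinate the value $a=(1-\delta)\lambda$. Eventually $\|\beta^*\|_2\le\sigma$.

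Fix a block, let $J$ be its chosen coordinate, and reveal the other blocks. Write $X_j$ for the $j$th column of $X$. The remaining response is $\mathbf y'=aX_J+\boldsymbol\varepsilon$. The posterior of $J$ is $\pi_j\propto e^{\mathcal L_j}$, where
$$\mathcal L_j=\big(a\langle X_j,\mathbf y'\rangle-a^2\|X_j\|_2^2/2\big)/\sigma^2.$$
Directly, $\mathcal L_J=(1-\delta)^2\ell+o_{\mathbb P}(\ell)$.

Given $J$ and $\mathbf y'$, the projections $\langle X_j,\mathbf y'\rangle/\|\mathbf y'\|_2$ for $j\ne J$ are independent standard normals. Their maximum is $\sqrt{2\ell}(1+o_{\mathbb P}(1))$. The maximizing column has squared norm $n(1+o_{\mathbb P}(1))$, because its orthogonal part is independent of these projections and $\ell=o(n)$. Also $\|\mathbf y'\|_2^2=n\sigma^2(1+o_{\mathbb P}(1))$. That column therefore has $\mathcal L_j=(1-\delta^2)\ell+o_{\mathbb P}(\ell)$.

It follows that $\pi_J\to0$ in probability, and
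$$\mathbb E\max_j\pi_j^2\le\mathbb E\sum_j\pi_j^2=\mathbb E\pi_J\to0.$$

Squared error below $(1-\delta)a^2$ on this block requires $\widehat\beta_J\ge\delta a/2$ and block norm at most $2a$. For a given estimate, at most $16/\delta^2$ values of $J$ meet both conditions. The probability of such an error thus tends to zero, uniformly over estimators. By Markov's inequality, with probability tending to one at least $(1-\delta)k$ blocks have squared error at least $(1-\delta)a^2$. The supremum over $\beta^*$ dominates the prior average. □

## D PROOFS FOR THE SEPARATION

*Proof of Theorem 6.1.* Put $T=(c_0d/(8\log d))^{1/\nu}$. Finite variance forces $\nu\ge2$. Under either version of (6.2), eventually $k\le d/2$, $n\le d$, and $T\ge4n$.

*Spiky columns.* Call a column $j\notin S$ *spiky at row $i$* if
$$|X_{ij}|\ge T\qquad\text{and}\qquad \sum_{i'\ne i}|X_{i'j}|\le2n.$$
By independence and Markov's inequality, this has probability at least $c_0T^{-\nu}/2=4\log d/d$. So with probability at least $1-n/d^2$, every row has a spiky column. Work on this event. Choosing the row at which $|\theta_i|$ is largest gives
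$$\|X^\top\theta\|_\infty\ge\tfrac T2\|\theta\|_\infty\qquad\text{for all }\theta\in\mathbb R^n. \tag{D.1}$$

*Families (a) and (b).* We show that every nonzero minimizer in (a), and every nonzero point of the flow in (b), satisfies
$$\|X\beta\|_2\le2\|\mathbf y\|_2,\qquad \langle X^\top\theta,\beta\rangle\ge\|X^\top\theta\|_\infty\|\beta\|_\infty\quad\text{for some }\theta\ne0. \tag{D.2}$$
The first inequality holds because the training loss is no larger than at zero.

In (a), optimality gives a vector $v=X^\top\theta\in\partial\Omega(\beta)$. It is nonzero because $\beta$ does not minimize $\Omega$. For every signed permutation $P$, symmetry and the subgradient inequality give $\langle v,\beta\rangle\ge\langle v,P\beta\rangle$. Choose $P$ to match all signs and to align the largest entries. This proves (D.2).

In (b), integrating the logarithms of the two channels gives $\beta=2\alpha\sinh(X^\top\theta)$, where $\theta$ is a multiple of the integrated residual. Since $\sinh$ is odd and increasing, (D.2) follows.

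Now $\langle\theta,X\beta\rangle\le\|\theta\|_\infty\sqrt n\|X\beta\|_2$. Combining this with (D.1) and (D.2),
$$\|\beta\|_\infty\le4\sqrt n\,\|\mathbf y\|_2/T=O_{\mathbb P}(n/T).$$
The bound is independent of all tuning parameters, and it passes to averages and limits. Looking only at the coordinates in $S$ gives
$$\|\widehat\beta-\beta^*\|_2\ge1-O_{\mathbb P}(n\sqrt k/T).$$

*Family (c).* Recursion (6.1) gives $\beta_t=2\alpha\sinh(\sum_{i<t}\theta_ix_i)$ for some scalars $\theta_i$. Let the averaging window end at $t_1\le n$. If $\theta_i=0$ for all $i<t_1$, the estimator is zero. Otherwise choose $i<t_1$ maximizing $|\theta_i|$, let $j$ be a spiky column at row $i$, and put $V=2\alpha\sinh(T|\theta_i|/2)$.

For $i<t\le t_1$, the numbers $\beta_{t,j}$ share one sign and have magnitude at least $V$. For $t\le i$, convexity of $\sinh$ on $[0,\infty)$ gives $|\beta_{t,j}|\le4nV/T$. The window has at most $2n$ terms and includes $t_1$. Hence, once $T\ge16n^2$,
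$$|\widehat\beta_j|\ge\frac V{2n}-\frac{4nV}T\ge\frac V{4n}.$$

On the support, $\sum_{l\in S}\|X_l\|_1^2=O_{\mathbb P}(kn^2)$. So with probability tending to one, $\|X_l\|_1\le T/2$ for all $l\in S$. Convexity then gives $|\widehat\beta_l|\le2\|X_l\|_1V/T$. Therefore
$$\|\widehat\beta_S\|_2\le\varrho\,|\widehat\beta_j|,\qquad \varrho=O_{\mathbb P}(n^2\sqrt k/T)=o_{\mathbb P}(1),$$
where $\varrho$ depends only on $X$. Since $j\notin S$,
$$\|\widehat\beta-\beta^*\|_2^2\ge(1-\varrho|\widehat\beta_j|)_+^2+\widehat\beta_j^2\ge\frac1{1+\varrho^2}.\qquad\square$$

*Proof of Corollary 6.2.* The coordinates are independent and centered, and they have finite moments of order $2p<\nu$. Rosenthal's inequality therefore gives (3.1) with $H=I$ and a constant $\kappa$ independent of $d$. Enlarging $\kappa$ if necessary gives (3.2). For fixed $k$, the lower bound on $n$ implies (5.1), and the upper bound implies (6.2). The Student law satisfies the tail hypothesis of Theorem 6.1. Both theorems apply, with $B=\sigma=1$. □
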